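# Fréchet model averaging with many candidate models

Claude

*Autonomous unpublished manuscript*

*AMS 2020 subject classifications:* primary 62R20; secondary 62C20

*Keywords:* Cross-validation; Fréchet mean; Minimax regret; Model averaging

**Abstract.** Predictions of a random object can be combined by a weighted Fréchet mean. Kurisu and Otsu (2025) proved that cross-validation selects the weights optimally when the number $M$ of models is fixed. This paper asks how large $M$ can be and what the choice of weights costs. We consider compact response spaces and arbitrary candidates that are fitted on separate data and take values in a set closed under averaging. Our main result is that competing with the best average using $n$ observations is as hard as estimating one Fréchet mean from $k\approx n/\ln M$ observations. Precisely, the minimax regret and the regret of cross-validation both equal the worst-case error of the sample Fréchet mean at size $k$, up to powers of $\ln k$. This holds when the space has finite dimension, short geodesics can be extended, and $n^{10}\le M\le e^{n/2}$. Without these three conditions, the regret vanishes for all sequences with $\ln M=o(n)$ if and only if Fréchet means are unique. On a closed Riemannian manifold with unrestricted candidates, no method has vanishing regret unless $M=o(n)$.

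## 1. Introduction

Directions, shapes, covariance matrices and probability distributions now commonly appear as responses in regression problems. Their location is described by the Fréchet mean, and Petersen and Müller [15] built a regression theory on this notion. As with scalar responses, the analyst usually has many plausible models and little reason to believe any one of them.

For scalar responses, a standard remedy is model averaging (see, e.g., Hansen [9]). Its cost is known from the theory of convex aggregation. With $n$ observations and a large number $M$ of candidates, the best weighted average can be matched up to an error of order $\sqrt{\ln M/n}$, and this order is optimal [12, 17]. See also Wan et al. [19] for cross-validation in high dimensions.

Kurisu and Otsu [13] proposed averaging metric-space-valued predictions by a weighted Fréchet mean. They proved asymptotic optimality of cross-validation for fixed $M$, assuming that the average is unique, well separated and Hölder continuous in the weights. They left growing $M$ open. Yan et al. [20] studied univariate distributions, for which averaging is linear in the quantile functions. Paris [14] obtained regret bounds for barycentric exponential weights under geodesic convexity of the loss. That condition does not make the loss convex in the averaging weights.

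In this paper, we determine the cost of choosing among many weights, without curvature assumptions. Let $r_k$ be the worst-case error of the sample Fréchet mean of $k$ observations. Under finite dimensionality and two mild geometric conditions, and for $n^{10}\le M\le e^{n/2}$, we show that

$$\text{minimax regret of model averaging}\;=\;r_k\ \text{ up to powers of }\ln k,\qquad k=\lfloor n/\ln M\rfloor .$$

Cross-validation attains the upper bound. The lower bound applies to every predictor, whether or not it is an average of the candidates. The Euclidean rate is the case $r_k\asymp k^{-1/2}$, and every slower power of $k$ occurs in some space.

We then ask how many models can be averaged at all. For candidates in a compact set closed under averaging, the whole range $\ln M=o(n)$ is available exactly when Fréchet means are unique. Under uniqueness, the leave-one-out theorem of [13] extends to this range for uniformly consistent fits. In contrast, one finitely supported distribution with two means forces $M=o(n)$. On the sphere, the change occurs when the cap containing the predictions becomes a hemisphere. As is usual in aggregation theory, the lower bounds are worst cases over all candidate functions, not only global Fréchet regressions.

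The rest of the paper is arranged as follows. Section 2 defines the estimator and its regret. Section 3 states the results and gives examples. Section 4 contains the proofs.

## 2. Model averaging estimator

Let $(\mathbb Y,d)$ be a compact metric space, rescaled to have diameter at most one. Let $\mathbb A\subset\mathbb Y$ be a closed set with at least two points, and let $\mathcal P(\mathbb A)$ be the set of probability measures on it. For $P\in\mathcal P(\mathbb A)$, the Fréchet function and the set of Fréchet means are

$$F_P(\eta)=\int d^2(z,\eta)\,P(dz),\qquad B(P)=\arg\min_{\eta\in\mathbb Y}F_P(\eta).$$

Fix a Borel selection $b(P)\in B(P)$. Our results hold for every such rule for breaking ties.

The predictor $X$ takes values in a standard Borel space, and the response $Y$ in $\mathbb Y$. The candidates are measurable functions $f_1,\dots,f_M$ of $X$ with values in $\mathbb A$. They are treated as non-random, as when they have been fitted on a separate sample. Corollary 1 treats candidates fitted on the same sample. Following [13], for $\boldsymbol w$ in the unit simplex $\mathbb W\subset\mathbb R^M$, define

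$$m_\oplus(\boldsymbol w,x)=b\Big(\sum_{m=1}^M w_m\delta_{f_m(x)}\Big).$$

The final prediction error of a function $g$ is $\mathrm{FPE}(g)=\mathbb E[d^2(Y,g(X))]$. We write $\mathrm{FPE}(\boldsymbol w)$ for that of $m_\oplus(\boldsymbol w,\cdot)$. Given independent copies $\{X_i,Y_i\}_{i=1}^n$ of $(X,Y)$, let $\hat{\boldsymbol w}$ minimize

$$\mathrm{CV}_n(\boldsymbol w)=\frac1n\sum_{i=1}^n d^2(Y_i,m_\oplus(\boldsymbol w,X_i))$$

over $\mathbb W$, up to an error of at most $1/n$. Measurability of $\hat{\boldsymbol w}$ and of suprema over $\mathbb W$ refers to completed probability spaces.

The regret of cross-validation and the minimax regret are

$$R^{\mathrm{CV}}_{n,M}=\sup_{f_1,\dots,f_M}\ \sup_{(X,Y)}\Big\{\mathbb E[\mathrm{FPE}(\hat{\boldsymbol w})]-\inf_{\boldsymbol w\in\mathbb W}\mathrm{FPE}(\boldsymbol w)\Big\},$$

$$R^{*}_{n,M}=\sup_{f_1,\dots,f_M}\ \inf_{\hat g}\ \sup_{(X,Y)}\Big\{\mathbb E[\mathrm{FPE}(\hat g)]-\inf_{\boldsymbol w\in\mathbb W}\mathrm{FPE}(\boldsymbol w)\Big\}.$$

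The outer supremum includes the choice of the predictor space, and the inner one is over all joint distributions. The infimum is over all, possibly randomized, $\mathbb Y$-valued predictors computed from the sample and the candidates. Clearly $R^*_{n,M}\le R^{\mathrm{CV}}_{n,M}$. If $\inf_{\boldsymbol w}\mathrm{FPE}(\boldsymbol w)$ is bounded away from zero, then $R^{\mathrm{CV}}_{n,M}\to0$ gives asymptotic optimality in the ratio sense of [13].

We compare these regrets with a quantity that involves neither predictors nor weights. Let $\hat P_k$ be the empirical measure of $k$ independent draws from $P$, and set

$$r_k=\sup_{P\in\mathcal P(\mathbb A)}\Big(\mathbb E\Big[\max_{\hat\eta\in B(\hat P_k),\ \eta\in B(P)}d^2(\hat\eta,\eta)\Big]\Big)^{1/2}.$$

With $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, we also use the Hellinger modulus of the Fréchet mean, in the sense of Donoho and Liu [7]:

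$$\omega(h)=\sup\{d(\eta,\eta'):\ \eta\in B(P),\ \eta'\in B(Q),\ P,Q\in\mathcal P(\mathbb A),\ H(P,Q)\le h\}.$$

**Remark 1** (*The Euclidean case*). If $\mathbb Y$ is an interval, then $m_\oplus(\boldsymbol w,x)=\sum_m w_mf_m(x)$, $r_k\asymp k^{-1/2}$ and $\omega(h)\asymp h$ for $h\le 1$. In other spaces, $\mathrm{FPE}(\boldsymbol w)$ need not be convex or continuous, and sample means can converge more slowly (see, e.g., Eltzner and Huckemann [8]).

## 3. Optimality

Let $N(\tau)$ be the least number of closed balls of radius $\tau$ that cover $\mathbb Y$. Each result below specifies which of the following conditions it uses.

**Assumption 1.**

A1. $B(P)\subset\mathbb A$ for every $P\in\mathcal P(\mathbb A)$.

A2. There is $\nu>0$ such that $N(\tau)\le(2/\tau)^\nu$ for all $\tau\in(0,1]$.

A3. There is $t_0>0$ such that, whenever $a_0,a_1\in\mathbb A$ and $0<d(a_0,a_1)\le t_0$, some $y_0,y_1\in\mathbb Y$ satisfy $d(y_0,a_0)=d(y_1,a_1)=t_0$ and $d(y_0,y_1)=2t_0+d(a_0,a_1)$.

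A1 says that $\mathbb A$ is closed under averaging, which is automatic if $\mathbb A=\mathbb Y$. A2 says that $\mathbb Y$ has finite upper box dimension. A3 holds if short geodesics between points of $\mathbb A$ extend, as shortest paths in $\mathbb Y$, by a fixed length at both ends. A2 and A3 hold for every $\mathbb A$ in a closed Riemannian manifold, that is, a compact connected smooth one of positive dimension without boundary.

**Theorem 1.** *Let $3\le M\le e^{n/2}$ and $k=\lfloor n/\ln M\rfloor$.*

*(i) Without Assumption 1, there is an absolute constant $C$ such that*

$$R^{\mathrm{CV}}_{n,M}\le \frac{C}{\sqrt k}\Big(1+\sum_{j\ge0:\ 2^j\le k}2^{j/2}\,r_{2^j}\Big).\tag{1}$$

*(ii) Under Assumption 1, there are $c,C,n_0>0$, depending only on $(\mathbb Y,\mathbb A)$, such that for $n\ge n_0$ and $M\ge n^{10}$,*

$$c\,\frac{r_k}{(\ln k)^{1/2}}\ \le\ R^*_{n,M}\ \le\ R^{\mathrm{CV}}_{n,M}\ \le\ C\,r_k(\ln k)^{3/2},\tag{2}$$

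$$c\,\omega(k^{-1/2})\ \le\ R^*_{n,M}\ \le\ R^{\mathrm{CV}}_{n,M}\ \le\ C\,\omega(k^{-1/2})(\ln k)^{3/2}.\tag{3}$$

*The upper bounds do not require $M\ge n^{10}$.*

Theorem 1(i) turns any uniform convergence rate for sample Fréchet means into an oracle inequality for model averaging. Its proof combines Maurey's sampling argument [16] with chaining. Theorem 1(ii) shows that this transfer loses only logarithmic factors. In particular, cross-validation is nearly minimax although it uses no knowledge of $r_k$.

The converse rests on two facts. First, the distributions sharing a given Fréchet mean form a convex set, and this forces $r_k$ to be nearly attained by a pair of distributions that are close in Hellinger distance. Second, such a pair can be hidden in a small group of candidates. The average of the group predicts the response, but the group cannot be detected. We prove the latter by the second moment method of sparse signal detection [11]. The exponent $10$ has not been optimized.

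We next ask how fast $M=M_n\ge3$ may grow.

**Theorem 2.** *Suppose that A1 holds.*

*(i) If $R^*_{n,M}\to0$, then $\ln M=o(n)$.*

*(ii) The following statements are equivalent:*

*(a) every $P\in\mathcal P(\mathbb A)$ has exactly one Fréchet mean;*

*(b) $R^{\mathrm{CV}}_{n,M}\to0$ for every sequence with $\ln M=o(n)$;*

*(c) $R^{*}_{n,M}\to0$ for every sequence with $\ln M=o(n)$.*

*(iii) If (a) fails and A2 holds, then $\liminf_n R^*_{n,M}>0$ for every sequence with $M\ge n^{10}$.*

Thus, in finite dimension, the admissible number of models is either anything subexponential or at most polynomial. In the first case we obtain the following extension of Theorem 1(ii) of [13]. Uniqueness replaces its separation and Hölder conditions.

**Corollary 1.** *Suppose that (a) holds and $\ln M=o(n)$. Let $\hat f_m$ be $\mathbb A$-valued fits, such as global Fréchet regressions, computed symmetrically from the sample. Let $\hat f_{m,-i}$ be the fits without observation $i$. Assume that for some non-random $\mathbb A$-valued $f_1,\dots,f_M$,*

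$$\max_m\sup_x\{d(\hat f_m(x),f_m(x))+d(\hat f_{m,-1}(x),f_m(x))\}\xrightarrow{p}0,$$

*and that $\inf_{\boldsymbol w}\mathrm{FPE}(\boldsymbol w)$ is bounded away from zero. Let $\tilde{\boldsymbol w}$ minimize the leave-one-out criterion, obtained from $\mathrm{CV}_n$ by using $\hat f_{m,-i}$ in the $i$th term. Let $\mathrm{FPE}_n(\boldsymbol w)$ be the prediction error, given the sample, of the weighted average of the $\hat f_m$. Then*

$$\mathrm{FPE}_n(\tilde{\boldsymbol w})\big/\inf_{\boldsymbol w\in\mathbb W}\mathrm{FPE}_n(\boldsymbol w)\xrightarrow{p}1.$$

When uniqueness fails for a finitely supported distribution, the barrier is linear.

**Theorem 3.**

*(i) Suppose that a finitely supported $P\in\mathcal P(\mathbb A)$ has distinct Fréchet means $a_0,a_1\in\mathbb A$. Then there are $c,M_0>0$ such that for $M\ge M_0$ and $n\ge2$,*

$$R^*_{n,M}\ge c\min\{1,M/n\}.$$

*If also $d(z,a_0)\ne d(z,a_1)$ for some atom $z$ of $P$, then $R^*_{n,M}\ge c\min\{1,\sqrt{M/n}\}$. A measure with both properties exists whenever $\mathbb A=\mathbb Y$ is a closed Riemannian manifold.*

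*(ii) Replace $b(P)$, in both the estimator and the benchmark, by the first minimizer of $F_P$ over a finite ordered set $\mathbb G\subset\mathbb Y$. Then, in any space and with an absolute constant $C$,*

$$R^{\mathrm{CV}}_{n,M}\le C\sqrt{M\ln(2n|\mathbb G|)/n}.$$

*If $\mathbb G$ is an $n^{-3}$-net of $\mathbb Y$, part (i) remains valid for large $n$.*

*(iii) With exact Fréchet means, there is a compact set $\mathbb A=\mathbb Y\subset\mathbb R^3$ for which $\inf_nR^*_{n,2}>0$.*

Consider a closed manifold on which means are computed over a minimal $n^{-3}$-net. For $M_0\le M\le n$ and large $n$, the minimax regret is then $\sqrt{M/n}$ up to a factor of order $\sqrt{\ln n}$. Part (iii) shows that the discretization cannot be dropped in a general space. For exact means on closed manifolds, we prove only the lower bound.

Three examples conclude this section. In each, $k\ge2$ is as in Theorem 1 and distances are rescaled as in Section 2.

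**Example 1** (*Spherical data with the geodesic distance*). Let $\mathbb Y=\mathbb S^2$, and let $\mathbb A$ be a closed cap of angular radius $\alpha>0$. If $\alpha<\pi/2$, then Assumption 1 holds and, for large $n$ and $M\ge n^{10}$,

$$c\,k^{-1/2}\le R^*_{n,M}\le R^{\mathrm{CV}}_{n,M}\le Ck^{-1/2}\ln k.$$

If $\alpha\ge\pi/2$, the cap contains two antipodal points and infinitely many of their midpoints. By Theorem 3(i), vanishing regret then requires $M=o(n)$.

**Example 2** (*Vectors with the $\ell^p$ distance*). Let $\mathbb Y=[-2,2]^2$ and $\mathbb A=[-1,1]^2$, with the $\ell^p$ distance for $2<p<\infty$. Assumption 1 holds and $\omega(h)\asymp h^{2/p}$ for $h\le1$. In the range of Theorem 1(ii), the minimax regret is therefore $(\ln M/n)^{1/p}$, up to a power of $\ln k$. Together with Example 1, this realizes every exponent in $(0,1/2]$.

**Example 3** (*Multivariate distributions with the Wasserstein metric*). Let $\mathbb Y$ be the set of probability measures on $[0,1]^q$, with $d=W_2/\sqrt q$. Let $\mathbb A$ consist of those with density at most $\Lambda$, where $\Lambda>1$. This space has infinite dimension, and the responses may be arbitrary measures. Nevertheless, with an absolute constant $C$,

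$$R^{\mathrm{CV}}_{n,M}\le Cq\Lambda\,k^{-1/2}\ln k.$$

## 4. Technical details

Constants $c,C$ may change from line to line. We repeatedly use

$$|d^2(y,\eta)-d^2(y,\eta')|\le2d(\eta,\eta'),\qquad \tfrac12d^2(y_0,\eta)+\tfrac12d^2(y_1,\eta)\ge\tfrac14d^2(y_0,y_1).\tag{4}$$

We also use the standard relations $\mathrm{TV}\le H$, $H^2\le2\mathrm{TV}$, $H^2\le\mathrm{KL}$ and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. Moreover, $H^2$ is jointly convex and subadditive over products (see, e.g., [18, Section 2.4]).

If $\bar Q=(Q_0+Q_1)/2$, then for $s\in\{0,1\}$,

$$\frac{dQ_s}{d\bar Q}=1+(2s-1)u,\qquad\int u\,d\bar Q=0,\qquad\int u^2d\bar Q=\int\frac{(dQ_1-dQ_0)^2}{2(dQ_0+dQ_1)}\le H^2(Q_0,Q_1).\tag{5}$$

Let $\varepsilon_i$ be independent random signs and $\|v\|_n^2=n^{-1}\sum_iv_i^2$. For a finite set $V\subset\mathbb R^n$, the sub-Gaussian maximal inequality gives

$$\mathbb E\max_{v\in V}\Big|\frac1n\sum_i\varepsilon_iv_i\Big|\le\max_{v\in V}\|v\|_n\sqrt{2\ln(2|V|)/n}.\tag{6}$$

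Finally, a small atom isolates a chosen mean. If $a\in B(P)\cap\mathbb A$, $0<\gamma\le1$ and $Q=(1-\gamma)P+\gamma\delta_a$, then

$$F_Q(\eta)-F_Q(a)\ge\gamma\,d^2(\eta,a)\quad\text{for all }\eta\in\mathbb Y.\tag{7}$$

Hence $\gamma d^2(b(\hat Q_K),a)\le2\sup_\eta|F_{\hat Q_K}(\eta)-F_Q(\eta)|$. Passing to a $\tau$-net by (4), symmetrizing, and applying (6), we obtain

$$\mathbb E[d^2(b(\hat Q_K),a)]\le\gamma^{-1}\Big\{8\tau+6\sqrt{\ln(2N(\tau))/K}\Big\}.\tag{8}$$

**Proof of Theorem 1(i).** We have $\mathrm{FPE}(\hat{\boldsymbol w})-\inf_{\boldsymbol w}\mathrm{FPE}(\boldsymbol w)\le2\sup_{\boldsymbol w}|\mathrm{CV}_n(\boldsymbol w)-\mathrm{FPE}(\boldsymbol w)|+1/n$. It therefore suffices to bound

$$\mathbb E\sup_{\boldsymbol w}|\mathrm{CV}_n(\boldsymbol w)-\mathrm{FPE}(\boldsymbol w)|\le2\,\mathbb E\sup_{\boldsymbol w}\Big|\frac1n\sum_i\varepsilon_iv_i(\boldsymbol w)\Big|\tag{9}$$

by the right side of (1), where $v_i(\boldsymbol w)=d^2(Y_i,m_\oplus(\boldsymbol w,X_i))$. Condition on the sample.

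Let $\mathbb W_l$ be the set of weights whose entries are multiples of $1/l$, so that $|\mathbb W_l|\le M^l$. Given $\boldsymbol w$, draw $l$ independent indices from $\boldsymbol w$, and let $\boldsymbol w'\in\mathbb W_l$ be their relative frequencies. For each $i$, the measure $\sum_mw'_m\delta_{f_m(X_i)}$ is the empirical measure of $l$ draws from $\sum_mw_m\delta_{f_m(X_i)}$. By (4), $\mathbb E\|v(\boldsymbol w')-v(\boldsymbol w)\|_n^2\le4r_l^2$. Hence for each $j\ge0$ there is $\boldsymbol w^j\in\mathbb W_{2^j}$ with $\|v(\boldsymbol w^j)-v(\boldsymbol w)\|_n\le2r_{2^j}$.

Put $J=\lfloor\log_2k\rfloor$ and decompose

$$v(\boldsymbol w)=v(\boldsymbol w^0)+\sum_{j=1}^J\{v(\boldsymbol w^j)-v(\boldsymbol w^{j-1})\}+\{v(\boldsymbol w)-v(\boldsymbol w^J)\}.$$

By (6), the first term contributes at most $Ck^{-1/2}$ to (9). The $j$th increment takes at most $M^{2^{j+1}}$ values and has norm at most $2(r_{2^j}+r_{2^{j-1}})$. It therefore contributes at most $C\sqrt{2^j/k}\,(r_{2^j}+r_{2^{j-1}})$. By the Cauchy–Schwarz inequality, the last term contributes at most $4r_{2^J}$. Since $2^J>k/2$, summing gives (1). □

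**Lemma 1.** *Let $D=\mathrm{diam}(\mathbb A)$.*

*(i) $\omega(th)\le3t\,\omega(h)$ for $t\ge1$, and $\omega(h)\ge Dh/5$ for $0<h\le1$.*

*(ii) $\omega(k^{-1/2})\le24\,r_k$ for every $k\ge1$.*

*(iii) Under A1 and A2, $r_k\le C\sqrt{\ln(2k)}\,\omega(k^{-1/2})$ for every $k\ge1$.*

**Proof.** (i) Let $H(P,Q)\le th$. The square roots of the two densities are nonnegative unit vectors in $L^2(P+Q)$, at an angle of at most $2th$. The great circle arc joining them consists of square roots of probability densities. Divide it into $\lceil2t\rceil\le3t$ equal arcs, and choose a Fréchet mean at each division point. The triangle inequality gives the first claim. The second follows by taking $t=\sqrt2/h$, because point masses show that $\omega(\sqrt2)\ge D$.

(ii) Let $H(P,Q)\le1/(2\sqrt k)$, $\eta\in B(P)$ and $\eta'\in B(Q)$. The $k$-fold products of $P$ and $Q$ are at total variation distance at most $1/2$. Hence every estimator $T$ satisfies

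$$\mathbb E_Pd(T,\eta)+\mathbb E_Qd(T,\eta')\ge d(\eta,\eta')/2.$$

Taking the sample mean gives $\omega(1/(2\sqrt k))\le4r_k$. Now apply (i).

(iii) Fix $P$ and put $\tau=k^{-2}$. By A2, $\mathbb A$ has a $\tau$-net $G\subset\mathbb A$ with $|G|\le(4/\tau)^\nu$. For $g\in G$, define

$$\mathcal C_g=\{Q\in\mathcal P(\mathbb A):\ F_Q(g)\le F_Q(\eta)+2\tau\ \text{ for all }\eta\in\mathbb Y\}.$$

This set is convex and weakly closed. For such sets, Csiszár's inequality [6, Theorem 1] gives

$$\mathbb P(\hat P_k\in\mathcal C_g)\le\exp\Big\{-k\inf_{Q\in\mathcal C_g}\mathrm{KL}(Q\|P)\Big\}.$$

Put $h^2=\ln(2k|G|)/k$. By a union bound, the following holds with probability at least $1-1/k$: every $\mathcal C_g$ that contains $\hat P_k$ also contains some $Q$ with $H(P,Q)\le h$.

On this event, take any $\hat\eta\in B(\hat P_k)$. By A1, some $g\in G$ satisfies $d(g,\hat\eta)\le\tau$, and then $\hat P_k\in\mathcal C_g$ by (4). Take the corresponding $Q$, and let $Q'=(1-1/k)Q+\delta_g/k$. Then $H^2(Q,Q')\le2/k$.

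For $\eta'\in B(Q')$, the inequality $F_{Q'}(\eta')\le F_{Q'}(g)$ gives $d^2(g,\eta')\le2k\tau=2/k$. Thus every $\eta\in B(P)$ satisfies

$$d(\hat\eta,\eta)\le\tau+\sqrt{2/k}+\omega\big(h+\sqrt{2/k}\big).$$

Off the event, the distance is at most one. Therefore $r_k\le4k^{-1/2}+\omega(C\sqrt{\ln(2k)/k})$, and (i) completes the proof. □

**Lemma 2.** *Let $Q_0,Q_1\in\mathcal P(\mathbb A)$ and $y_0,y_1\in\mathbb Y$. Let $K$ be a positive integer such that*

$$\beta:=K^2M^{-1}\exp\{(n+1)H^2(Q_0,Q_1)\}\le1/2.$$

*If $\hat Q_{s,K}$ is the empirical measure of $K$ draws from $Q_s$, then*

$$R^*_{n,M}\ge\frac14d^2(y_0,y_1)-\frac12\sum_{s=0}^1\mathbb E[d^2(y_s,b(\hat Q_{s,K}))]-\sqrt\beta.$$

**Proof.** Let $X=(Z_1,\dots,Z_M)\in\mathbb A^M$ and $f_m(X)=Z_m$. Fix $K$ disjoint blocks of indices, each of size $L=\lfloor M/K\rfloor\ge M/(2K)$.

For a set $S$ consisting of one index from each block, define a distribution of $(X,Y)$ as follows. Draw $s$ uniformly from $\{0,1\}$ and set $Y=y_s$. Given $s$, draw the $Z_m$ independently, from $Q_s$ if $m\in S$ and from $\bar Q=(Q_0+Q_1)/2$ otherwise. Equal weights on $S$ have prediction error $\frac12\sum_s\mathbb E[d^2(y_s,b(\hat Q_{s,K}))]$.

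Now choose $S$ uniformly at random. For any $\hat g$, the average of $\mathbb E[\mathrm{FPE}(\hat g)]$ over $S$ is the expectation of $d^2(Y_{n+1},\hat g(X_{n+1}))\in[0,1]$ under the resulting mixture law of $(s_i,X_i)_{i=1}^{n+1}$.

Compare this law with the null law, under which all coordinates $Z_{i,m}$ are independent draws from $\bar Q$, independent of the $s_i$. Under the null law, the expectation is at least $d^2(y_0,y_1)/4$ by (4). The likelihood ratio of the mixture to the null law is

$$\prod_{\text{blocks}}\Big(\frac1L\sum_{m\in\text{block}}W_m\Big),\qquad W_m=\prod_{i=1}^{n+1}\frac{dQ_{s_i}}{d\bar Q}(Z_{i,m}).$$

Under the null law and given the $s_i$, the $W_m$ are independent with mean one. By (5), their second moments are at most $E:=\exp\{(n+1)H^2(Q_0,Q_1)\}$. Consequently,

$$\chi^2\le(1+E/L)^K-1\le e^{2\beta}-1\le4\beta.$$

The two laws are thus within $\sqrt\beta$ in total variation. The worst case over $S$ is at least the average, which proves the claim. □

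**Proof of Theorem 1(ii).** By Lemma 1(ii) and (iii), (2) follows from (3). For $l\le k$, Lemma 1(i) and (iii) give

$$\sqrt{l/k}\;r_l\le C\sqrt{\ln(2k)}\,\omega(k^{-1/2}).$$

Also $k^{-1/2}\le C\omega(k^{-1/2})$. Substituting these into (1) proves the upper bound in (3).

For the lower bound, put $h^2=\ln M/(60n)$. Then $h^2\ge1/(120k)$, so that $\omega(k^{-1/2})\le33\,\omega(h)$. Choose $P_0,P_1$ with $H(P_0,P_1)\le h$ and $a_s\in B(P_s)$ such that

$$\Delta:=d(a_0,a_1)\ge\omega(h)/2\ge Dh/10.$$

By A1 and convexity of $H^2$,

$$Q_s=(1-h^2)P_s+h^2\delta_{a_s}\in\mathcal P(\mathbb A),\qquad H^2(Q_0,Q_1)\le3h^2.\tag{10}$$

Take $K=n^4$. Since $3(n+1)h^2\le(\ln M)/10$ and $M\ge n^{10}$, we have $\beta\le n^8M^{-9/10}\le1/n$. By A2 and (8) with $\tau=n^{-2}$,

$$\xi^2:=\max_s\mathbb E[d^2(b(\hat Q_{s,K}),a_s)]\le C\,\frac{\sqrt{\ln n}}{n^2h^2}.$$

Because $nh^2\ge(\ln n)/6$, both $\xi/h$ and $\sqrt\beta/h$ tend to zero, uniformly in $M$.

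If $\Delta\le t_0$, take $y_0,y_1$ from A3. Otherwise take $y_s=a_s$. In both cases,

$$\frac14d^2(y_0,y_1)-\frac12\sum_sd^2(y_s,a_s)\ge\frac{t_0\Delta}4.$$

Lemma 2 and (4) yield $R^*_{n,M}\ge t_0\Delta/4-2\xi-\sqrt\beta$. For large $n$ this is at least $t_0\Delta/8\ge c\,\omega(k^{-1/2})$. □

**Proof of Theorem 2.** Fix $t\in(0,1]$ and put $h^2=t/12$. Construct $a_s$ and $Q_s$ as in (10), and take $y_s=a_s$. By (8), a fixed $K$ makes $\xi^2\le\omega^2(h)/64$. For this $K$, we have $\beta\to0$ uniformly over $M\ge e^{tn}$. Lemma 2 therefore gives $n(t)$ such that

$$R^*_{n,M}\ge\omega^2\big(\sqrt{t/12}\big)/32\qquad\text{for }n\ge n(t),\ M\ge e^{tn}.\tag{11}$$

The right side is positive by Lemma 1(i). This proves (i).

(ii) Clearly (b) implies (c). If (a) fails, then $\omega(0)>0$. Choose $t_n\to0$ so slowly that $n\ge n(t_n)$ eventually, and let $M=\max\{3,\lceil e^{nt_n}\rceil\}$. Then $\ln M=o(n)$, while (11) gives $R^*_{n,M}\ge\omega^2(0)/32$ eventually. Thus (c) implies (a).

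Suppose that (a) holds. By compactness and uniqueness, $b$ is continuous on $\mathcal P(\mathbb A)$ with the Wasserstein distance $W_1$. This space is compact, so $b$ is uniformly continuous. Partitioning $\mathbb A$ into at most $N(\tau)$ sets of diameter at most $2\tau$ shows that

$$\sup_P\mathbb E[W_1(\hat P_l,P)]\le2\tau+\sqrt{N(\tau)/l}.$$

Hence $r_l\to0$. The coefficients $\sqrt{2^j/k}$ in (1) have a bounded sum, and each tends to zero as $k\to\infty$. The right side of (1) therefore tends to zero, which gives (b). This implication does not use A1.

(iii) Take distinct $a_0,a_1\in B(P)$. Set $Q_s=(1-1/n)P+\delta_{a_s}/n$, $y_s=a_s$ and $K=n^4$. Then $H^2(Q_0,Q_1)\le2/n$, so $\beta\le e^4n^{-2}$. By A2, the bound (8) with $\tau=n^{-2}$ tends to zero. Lemma 2 gives $\liminf_nR^*_{n,M}\ge d^2(a_0,a_1)/4$. □

**Proof of Corollary 1.** Let $\phi\le1$ be the modulus of continuity of $b$ with respect to $W_1$. Moving every candidate by at most $\epsilon$ moves every weighted average by at most $\phi(\epsilon)$. Hence $\sup_{\boldsymbol w}|\mathrm{FPE}_n(\boldsymbol w)-\mathrm{FPE}(\boldsymbol w)|\xrightarrow{p}0$.

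Likewise, the leave-one-out criterion differs from $\mathrm{CV}_n$, uniformly in $\boldsymbol w$, by at most

$$\frac2n\sum_{i=1}^n\phi\Big(\max_m\sup_xd(\hat f_{m,-i}(x),f_m(x))\Big).$$

The summands are identically distributed, so the expectation of this bound tends to zero. The preceding proof shows that (9) also tends to zero. Thus the leave-one-out criterion and $\mathrm{FPE}_n$ are both uniformly within $o_p(1)$ of $\mathrm{FPE}$. The positive lower bound on $\mathrm{FPE}$ gives the conclusion. □

**Proof of Theorem 3.** (i) Write $P=\sum_{l=1}^{l_0}p_l\delta_{z_l}$ with $p_1>0$. Let $M\ge l_0+4$, $J=\min\{n,\lfloor(M-l_0)/2\rfloor\}$ and $X\in\{1,\dots,J\}$. The candidates are the constants $z_1,\dots,z_{l_0}$ and, for $j\le J$ and $s\in\{0,1\}$, the functions

$$f_{j,s}(x)=a_s\ \text{ if }x=j,\qquad f_{j,s}(x)=z_1\ \text{ otherwise}.$$

Any remaining candidates are arbitrary and receive weight zero.

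Put $\gamma=p_1/J$ and fix $\sigma\in\{0,1\}^J$. Give weight $\gamma$ to each $f_{j,\sigma_j}$, weight $\gamma(1-p_1)$ to $z_1$, and weight $(1-\gamma)p_l$ to $z_l$ for $l\ge2$. These weights sum to one. At $x=j$ they produce the measure $(1-\gamma)P+\gamma\delta_{a_{\sigma_j}}$, so by (7) the average is $a_{\sigma_j}$. Let $\sigma$ be uniformly distributed.

For the first bound, let $Y=a_{\sigma_X}$ and $\mathbb P(X=j)=1/(2n)$ for $j<J$, with the remaining mass at $J$. The best average has error zero. Each $j<J$ is absent from the sample with probability at least $1/2$, in which case $\sigma_j$ is independent of the data. By (4), the regret is at least $(J-1)d^2(a_0,a_1)/(16n)$.

For the second bound, put $u=d^2(\cdot,a_0)-d^2(\cdot,a_1)$. Then $\int u\,dP=0$ and $v:=\int u^2dP>0$. Let $X$ be uniform. Given $X=j$, let $Y$ have law $P_{\sigma_j}$, where

$$dP_s=\{1+(2s-1)\theta u\}\,dP,\qquad\theta=(v/8)\sqrt{J/n}.$$

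We have $F_{P_s}=F_P+(2s-1)\theta G$, where $G(\eta)=\int u(z)d^2(z,\eta)P(dz)$ satisfies $|G|\le1$ and $G(a_0)-G(a_1)=v$. Averaged over $\sigma$, the error of the weights above is therefore $\min F_P-\theta v/2$.

Since $H^2(P_0,P_1)\le2\theta^2$, changing one $\sigma_j$ changes the law of the sample by at most $\sqrt{2n\theta^2/J}\le v/4$ in total variation. Write $\mathbb E_s$ for expectation when $\sigma_j=s$ and the other coordinates are fixed. Then every $\hat g$ satisfies

$$\frac12\sum_s\mathbb E_s[F_{P_s}(\hat g(j))]\ge\min F_P-\frac\theta2\big|\mathbb E_1G(\hat g(j))-\mathbb E_0G(\hat g(j))\big|\ge\min F_P-\frac{\theta v}4.$$

The regret is thus at least $\theta v/4$, as claimed.

Now let $\mathbb Y$ be a closed manifold. We use the topological obstruction to uniqueness (cf. Huckemann and Lytchak [10]). There is a finite set $T$ such that $\eta\mapsto(d(z,\eta))_{z\in T}$ is injective. Indeed, distances to suitable nearby points form local charts. By compactness, finitely many of them separate all pairs within some distance $\epsilon_0$, and an $\epsilon_0/3$-net separates the other pairs.

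Let $\mu$ be uniform on $T$, and let $P_{y,t}=(1-t)\delta_y+t\mu$ for $t\in(0,1]$. Suppose that all these measures have unique means. Then $b(P_{y,t})$ is continuous in $(y,t)$, is constant at $t=1$, and satisfies $(1-t)d^2(y,b(P_{y,t}))\le t$. For small $t$ it lies within the injectivity radius of $y$, so $y\mapsto b(P_{y,t})$ is homotopic to the identity. This makes $\mathbb Y$ contractible, which is impossible. Hence some $P_{y,t}$ has two means, and an atom in $T$ separates them.

(ii) The vector $v(\boldsymbol w)$ in (9) is determined by the signs of at most $L=n|\mathbb G|^2$ linear forms in $\boldsymbol w$. Such forms have at most $\sum_{i\le M}2^i\binom Li\le(2L+1)^M$ sign patterns in $\{-,0,+\}^L$. The upper bound follows from (6) and (9).

If $\mathbb G$ is an $n^{-3}$-net, (4) and (7) show that the averages used in (i) lie within $(2n^{-3}/\gamma)^{1/2}=O(n^{-1})$ of $a_{\sigma_j}$. Their errors change by $O(n^{-2})$ in the first construction and by $O(n^{-1})$ in the second. Both changes are negligible relative to the respective lower bounds.

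(iii) We work before rescaling. Let $h_j=2^{1-j}$, and let $\mathbb Y$ be the closure, in the Euclidean distance, of the points

$$(-2,0,h_j),\qquad(3,0,h_j),\qquad\big((i+\tfrac12)2^{-j},(-1)^i,h_j\big),\qquad j\ge1,\ 0\le i<2^j.$$

Take $f_1(j)=(-2,0,h_j)$ and $f_2(j)=(3,0,h_j)$. Their average is the point of $\mathbb Y$ nearest to $(t,0,h_j)$, where $t=3w_2-2w_1$.

For irrational $t\in(0,1/8)$, this is the point at level $j$ with $i=\lfloor2^jt\rfloor$. Indeed, it is the nearest point at that level, its squared distance is below $1+4^{-j-1}$, and points at other levels have squared distance at least $1+4^{-j}$. Its second coordinate is $(-1)^{\sigma_j}$, where $\sigma_j$ is the $j$th binary digit of $t$.

Let $X$ be uniform on $\{4,\dots,2n+3\}$, let the corresponding digits be independent fair bits, and set $Y=(0,(-1)^{\sigma_X},0)\in\mathbb Y$. The best average has error at most $1/32$. A new value of $X$ is absent from the sample with probability at least $1/2$. By (4), every predictor has average error at least $1/2$. □

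For the examples we use the replace-one stability argument of Bousquet and Elisseeff [2]. Parametric rates for sample means under curvature bounds are known; see Brunel and Serres [4] and Boukhateb et al. [1].

**Lemma 3.** *Let $\rho$ be a continuous metric on $\mathbb Y$ with $|d^2(y,\eta)-d^2(y,\eta')|\le2\rho(\eta,\eta')$ for all $y,\eta,\eta'$, and let $0<\lambda\le1$. Suppose that for all $\eta,\eta'\in\bigcup_PB(P)$, some $\zeta\in\mathbb Y$ satisfies*

$$d^2(z,\zeta)\le\tfrac12d^2(z,\eta)+\tfrac12d^2(z,\eta')-\tfrac\lambda2\rho^2(\eta,\eta')\quad\text{for all }z\in\mathbb A.\tag{12}$$

*Then $R^{\mathrm{CV}}_{n,M}\le C\lambda^{-1}k^{-1/2}\ln k$, with $k$ as in Theorem 1 and an absolute constant $C$.*

**Proof.** Integrating (12) gives $F_P(\eta')-F_P(b(P))\ge\lambda\rho^2(\eta',b(P))$ for every $P$ and every $\eta'\in\bigcup_QB(Q)$. Let $\hat\eta$ be the sample mean of $Z_1,\dots,Z_l$, and let $\hat\eta'$ be the sample mean after $Z_1$ is replaced by an independent copy. Adding the inequalities for the two empirical measures gives $2\lambda\rho^2(\hat\eta,\hat\eta')\le4\rho(\hat\eta,\hat\eta')/l$. Since $\mathbb E[F_{\hat P_l}(\hat\eta)]\le\min F_P$, exchangeability yields

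$$\lambda\,\mathbb E[\rho^2(\hat\eta,b(P))]\le\mathbb E[F_P(\hat\eta)-F_{\hat P_l}(\hat\eta)]=\mathbb E[d^2(Z_1,\hat\eta')-d^2(Z_1,\hat\eta)]\le4/(\lambda l).$$

The proof of (1) uses $r_l$ only through the first inequality in (4). It therefore applies with $r_l$ replaced by $2/(\lambda\sqrt l)$. □

**Verification of Example 1.** Let $\alpha<\pi/2$, and let $e$ be the center of the cap. A point outside the cap is strictly separated from it by a great circle. Reflection in that circle moves the point closer to every point of the cap. This gives A1.

For $\eta,\eta'\in\mathbb A$ at angular distance $\theta$, choose $t\ge0$ so that $\zeta=(\eta+\eta')/2+te$ is a unit vector. Then $t\ge1-\cos(\theta/2)\ge\theta^2/\pi^2$. The function $\arccos^2$ is convex with derivative at most $-2$, and $z^\top e\ge\cos\alpha$ on $\mathbb A$. Hence (12) holds with $\rho=d$ and $\lambda=4\cos(\alpha)/\pi^2$. Lemma 3 gives the upper bound. The lower bound follows from (3) and Lemma 1(i). □

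**Verification of Example 2.** We work before rescaling. Truncating coordinates gives A1, and extending line segments gives A3. A2 is clear.

Let $H(P,Q)\le h$, $\eta\in B(P)$, $\eta'\in B(Q)$ and $\bar Q=(P+Q)/2$. Let $x,y,t$ denote the distances from $z$ to $\eta$, $\eta'$ and $(\eta+\eta')/2$. Put $s=(x+y)/2\ge t$ and

$$g(z)=\tfrac12(x^2+y^2)-t^2=(s^2-t^2)+\tfrac14(x-y)^2.$$

Then $(x^2-y^2)^2\le Cg$. Clarkson's inequality gives

$$\{d(\eta,\eta')/2\}^p\le\{\tfrac12(x^p+y^p)-s^p\}+(s^p-t^p)\le Cg.$$

Optimality of $\eta$ and $\eta'$ gives $\int(x^2-t^2)dP\le0$ and $\int(y^2-t^2)dQ\le0$. Combining these with (5),

$$2\int g\,d\bar Q\le\frac12\int(x^2-y^2)\,d(Q-P)\le Ch\Big(\int g\,d\bar Q\Big)^{1/2}.$$

Thus $\omega(h)\le Ch^{2/p}$. In particular, means are unique.

Conversely, fix $\theta\in(0,1)$ and put $\gamma=\theta^{p-2}$. Let $P$ put mass $(1-\gamma)/2$ on each of $(\pm1,0)$ and mass $\gamma/2$ on each of $(0,\pm1)$. Obtain $Q$ by changing the last two masses to $\gamma(1\pm\theta)/2$. Then $H^2(P,Q)\le\theta^p$. By symmetry, $b(P)=(0,0)$ and $b(Q)=(0,t)$, where $t$ minimizes the convex function

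$$(1-\gamma)(1+|t|^p)^{2/p}+\gamma(t^2-2\theta t).$$

Its derivative at $\theta/2$ is at most $2(\theta/2)^{p-1}-\theta^{p-1}<0$. Hence $\omega(\theta^{p/2})\ge\theta/2$. □

**Verification of Example 3.** We prove (12) with the mixture $\zeta=(\eta+\eta')/2$. Strong convexity along mixtures is an idea from the stability theory of Wasserstein barycenters (see Carlier et al. [5]). We give a direct proof of the version needed here.

Let $W_1$ refer to the $\ell^1$ ground distance, and put $\rho=W_1/q$. Gluing couplings gives the Lipschitz condition in Lemma 3.

Fix $z\in\mathbb A$. By Brenier's theorem [3], the optimal map from $z$ to $\zeta$ is $\nabla\varphi$ for a convex function $\varphi$. We may take $\varphi$ finite on $\mathbb R^q$, with all subgradients in $[0,1]^q$. Let $\pi$ be the average of the optimal plans from $z$ to $\eta$ and from $z$ to $\eta'$. With $\varphi^*$ the convex conjugate, put

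$$g(u,v)=\varphi(u)+\varphi^*(v)-u^\top v\ge0,\qquad\Gamma=\int g\,d\pi.$$

Since $\pi$ couples $z$ and $\zeta$, and $g$ vanishes on their optimal plan,

$$\tfrac12W_2^2(z,\eta)+\tfrac12W_2^2(z,\eta')-W_2^2(z,\zeta)=2\Gamma.$$

For a coordinate vector $e_l$ and $\epsilon>0$, we have $\varphi^*(v)\ge(u\pm\epsilon e_l)^\top v-\varphi(u\pm\epsilon e_l)$. By convexity, wherever $\varphi$ is differentiable,

$$\epsilon\,|v_l-\partial_l\varphi(u)|\le g(u,v)+\varphi(u+\epsilon e_l)+\varphi(u-\epsilon e_l)-2\varphi(u).$$

Along each line parallel to $e_l$, the slope of $\varphi$ increases by at most one. The second difference therefore integrates to at most $\epsilon^2$ along the line, and to at most $\Lambda\epsilon^2$ under $z$. Optimizing over $\epsilon$ gives $\int|v_l-\partial_l\varphi(u)|\,d\pi\le2\sqrt{\Lambda\Gamma}$. Consequently,

$$W_1(\eta,\eta')\le W_1(\eta,\zeta)+W_1(\eta',\zeta)\le2\int\|v-\nabla\varphi(u)\|_{\ell^1}\,d\pi\le4q\sqrt{\Lambda\Gamma}.$$

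This is (12) with $\lambda=1/(4q\Lambda)$, and Lemma 3 gives the stated bound. □
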